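# A Sharp Limit on Efficient Sampling From Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Santhanam asked whether the labelings that a linear threshold network produces on $n$ given points can be sampled almost uniformly in polynomial time. We show that they cannot unless NP = RP, already for one hidden layer of any large constant width $k$ and points in general position. It is NP-hard to tell whether such a network produces all $2^n$ labelings or at most $2^{O(n\log\log k/\log k)}$ of them. This exponent has the optimal order: in general position, the largest fraction of the uniform entropy that a polynomial time sampler can guarantee is $\Theta(\log\log k/\log k)$. For arbitrary samples, and for ReLU as well as threshold neurons, we also show that the best polynomial time approximation ratio for the VC dimension of the network on the sample is $\Theta(\log k)$.

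## I. Introduction

Fix a sample $X$ of $n$ points in $\mathbb R^d$ and a feedforward architecture of linear threshold neurons. As the $W$ weights vary, the network produces a finite set $S_X$ of binary labelings of the sample. The growth function bounds $|S_X|$ in terms of the architecture alone, but the true size depends on the data.

Wu and Santhanam [1] asked for an algorithm, polynomial in $n$ and $W$, that returns each member of $S_X$ with probability $\Omega(1/|S_X|)$. Their sampler attains, up to a factor $2^W$, the reciprocal of the growth function bound. For a single neuron the labelings are the chambers of a hyperplane arrangement, and these can now be counted approximately in polynomial time, by work of Guo and Mousa [3] and of Arenas and Schild [4].

We show that a hidden layer makes the problem intractable, and we determine by how much. Take one hidden layer of width $k$, where $k$ is any sufficiently large constant.

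- It is NP-hard to distinguish samples that the network shatters from samples on which each of its labelings changes value only $O(n/\log k)$ times along the sample (Theorem 1).
- Hence, unless NP = RP, every polynomial time sampler is essentially confined to $|S_X|^{O(\log\log k/\log k)}$ labelings on some samples in general position (Theorem 2). This answers the question of [1] in the negative.
- A simple sampler attains this exponent, up to a constant factor, on every sample in general position (Theorem 3).
- On any sample, the size of the largest shattered subset can be approximated within a factor $O(\log k)$, and a factor $o(\log k)$ is NP-hard. This holds for ReLU networks too (Theorem 4 and Corollary 1).

These results also bear on data-dependent measures of capacity. Baum [5] showed that one hidden layer shatters any $\Omega(W)$ points in general position. It never shatters more than $O(W\log k)$ points [6], and in high enough dimension it shatters special samples of that size [7], [2, Theorem 6.4]. We find that no efficient algorithm, even with the data in hand, can narrow this classical gap by more than a constant factor. In particular, the ability to fit random labels, a common test of capacity [8], is NP-hard to estimate: empirical Rademacher complexity $1$ cannot be told from $O(1/\sqrt{\log k})$.

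Earlier hardness results address different questions. Blum and Rivest [9] and Khot and Saket [10] show that one adversarially chosen labeling can be hard to fit, which says little about the bulk of $S_X$. Mossel and Umans [11] study the VC dimension of classes encoded by arbitrary circuits. Stargalla, Hertrich and Reichman [12] count the linear regions of a network whose weights are given.

Our reduction replaces each equation of a linear system by short strands of sample points. A hyperplane can meet many strands only if many equations have a common solution. Megiddo [13] used close pairs of points in a similar way. When the system can be covered by large solvable subsystems, each hidden neuron stores about $\log k$ bits per weight, by a variant of the construction in [7], [2]. The remaining borrowed ideas are credited where they appear.

## II. Setup and Notations

A *sample* is a sequence $X=(\mathbf x_1,\dots,\mathbf x_n)$ of distinct points of $\mathbb Q^d$. Let $\sigma(u)=1$ for $u\ge0$ and $\sigma(u)=0$ for $u<0$. A *threshold network of width $k$* computes
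$$\mathbf x\mapsto\sigma\Big(v_0+\sum_{j=1}^k v_j\,\sigma(f_j(\mathbf x))\Big),$$
where the $f_j$ are real affine functions and the $v_j$ are real. It has $W=k(d+2)+1$ weights. In a *ReLU network* the inner $\sigma(u)$ is replaced by $u_+=\max(u,0)$. Networks are threshold networks unless stated otherwise.

We write $S_X\subseteq\{0,1\}^n$ for the set of labelings of $X$ by networks of width $k$, and $\mathrm{VC}_X$ for the size of the largest subset of $X$ that they shatter. The Rademacher complexity is
$$\mathrm{Rad}_X=\mathbb E\max_{\lambda\in S_X}\frac1n\sum_i\xi_i(2\lambda_i-1),$$
with independent uniform signs $\xi_i$. A *change* of a labeling $\lambda$ is an index $i<n$ with $\lambda_i\ne\lambda_{i+1}$.

The *rank* of a point set is the size of its largest affinely independent subset. A sample is in *general position* if any $d+1$ or fewer of its points are affinely independent. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

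A *sampler* is a randomized polynomial time algorithm that, on each sample in general position, outputs a member of $S_X$ or reports failure. It need not output weights.

**Problem [1].** Is there a sampler that gives every member of $S_X$ probability $\Omega(1/|S_X|)$?

*a) Background:* We use the following published results.

- **(F1) Gap coloring [17], [18].** There are constants $\gamma,c_0>0$ and a polynomial time map from 3-CNF formulas with $N$ clauses to loopless multigraphs without isolated vertices, having at least $N$ and at most $O(N\log^{c_0}N)$ edges. If the formula is satisfiable, the graph is 3-colorable. Otherwise every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

- **(F2) Expander walks [19].** For each $\eta>0$ one can construct in polynomial time, on any number of vertices, a regular multigraph of degree depending only on $\eta$ with the following property. If the vertex sets $E_1,\dots,E_r$ have density at most $\beta$, then at most a fraction $(\beta+\eta)^{r-1}$ of the walks $(e_1,\dots,e_r)$ have $e_l\in E_l$ for all $l$.

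- **(F3) Capacity bounds.** For threshold networks with $W\le n$, we have $|S_X|\le(en(k+1)/W)^W$ [2, Theorem 6.1]. For $k\ge2$ and either activation, $\mathrm{VC}_X=O(W\log k)$ [6], [20], and $\mathrm{Rad}_X=O(\sqrt{\mathrm{VC}_X/n})$ [25, Section 8.3].

- **(F4) Hansen's theorem [21].** If a finite set $Y\subset\mathbb R^d$ has rank $q\ge2$, there is an affine subspace $H$ with $H\cap Y=Y'\cup\{p\}$, where $Y'$ has rank $q-2$ and $p\notin\operatorname{aff}Y'$.

- **(F5) Matroid union [23, Chapter 42].** The largest size of a union of $k$ affinely independent subsets of $X$ equals
$$R_k(X)=\min_{Y\subseteq X}\big(|X\setminus Y|+k\operatorname{rank}Y\big),$$
and it can be computed in polynomial time.

*b) Complexity assumptions:* Our main results assume only NP $\ne$ RP. One refinement uses the randomized exponential time hypothesis (rETH), that 3-CNF formulas with $N$ clauses cannot be decided in randomized time $2^{o(N)}$ [24].

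## III. Properties of Linear Systems and Point Sets

We first need a linear system that is either covered by large solvable subsystems or has no large solvable subsystem at all. For an integer $K\ge2$, let $r$ be least with $(1-\gamma/2)^{r-1}\le1/K$, and put $t=t(K)=6^r$. Then
$$t(K)\le K^{O(1)},\qquad t(K+1)=O(t(K)).\tag{1}$$
The proof below combines covering by symmetric copies of a witness, as in [15], with a standard way of merging equations, as in [14].

**Proposition 1.** *Fix $K\ge2$. From a formula with $N$ clauses one can compute in polynomial time an integer $h$ and $m=th/2$ equations $\mathbf a_e^T\mathbf y=b_e$, $e\in[m]$, with integer coefficients and $D$ unknowns. Here $N\le m=O(N\log^{c_0}N)$, $D+K+1\le h$, and the entries of each $\mathbf a_e$ sum to $1$. Moreover:*

*(i) If the formula is satisfiable, there are $t$ vectors in $\{0,1,2\}^D$ such that every equation is satisfied by one of them, and none of them satisfies more than $h$ equations.*

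*(ii) Otherwise, no real vector satisfies more than $h/K$ equations.*

*Proof.* Let $(V,E)$ be the graph from (F1), with its edges oriented arbitrarily. Apply (F2) with vertex set $E$ and $\eta=\gamma/2$, and let $\Omega$ be the set of walks $(e_1,\dots,e_r)$. The unknowns are $y_{l,v}$ for $l\in[r]$ and $v\in V$.

A *test* consists of a walk and, for each of its edges $e_l=(u_l,v_l)$, an ordered pair $(c_l,c'_l)$ of distinct colors from $\{0,1,2\}$. Each walk has $t$ tests. Let $z_1,\dots,z_{2r}$ list the functions $y_{l,u_l}-c_l$ and $y_{l,v_l}-c'_l$. A vector *passes* the test if all of them vanish. With $L=2rtK$, the test contributes the equations
$$z_1+\sum_{l=2}^{2r}j^{\,l-1}(z_l-z_1)=0,\qquad j\in[L].$$
Put $h=2L|\Omega|$. There are $th/2$ equations, and in each the coefficients of the unknowns sum to $1$. The size bounds follow from $|E|\le|\Omega|=O(|E|)$ and $D\le2r|E|$.

If $\mathbf y$ fails a test, the left side is a nonzero polynomial in $j$ of degree less than $2r$. So a vector that passes $p$ tests satisfies at most
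$$Lp+2rt|\Omega|=Lp+\frac h{2K}\tag{2}$$
equations. Any vector passes at most one test per walk, so this number is at most $h$.

For (i), take a proper coloring $\chi$. For each $r$-tuple $(\pi_1,\dots,\pi_r)$ of permutations of the colors, set $y_{l,v}=\pi_l(\chi(v))$. Every test is passed by one of these $6^r$ vectors.

For (ii), fix a real $\mathbf y$. Let $E_l$ be the set of edges whose endpoints receive distinct values in $\{0,1,2\}$ from $y_{l,\cdot}$. Then $|E_l|\le(1-\gamma)|E|$. A walk has a passed test only if $e_l\in E_l$ for all $l$, so (F2) gives $p\le|\Omega|/K$. Now (2) is at most $h/K$. ∎

The next fact is a matching form of the reverse Sauer inequality [26]. It lets $2^K$ fixed patterns write $K2^{K-1}$ arbitrary labels.

**Proposition 2.** *Suppose a vector $\lambda_I\in\{0,1\}^I$ is given for every $I\subseteq[K]$. There is a bijection $\varphi$ from the subsets of $[K]$ to $\{0,1\}^K$ such that $\varphi(I)$ agrees with $\lambda_I$ on $I$.*

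*Proof.* The case $K=0$ is trivial. Ignoring coordinate $K$, apply induction once to the sets that omit $K$ and once to the sets that contain it. Each $p\in\{0,1\}^{K-1}$ is then assigned to one set $I\not\ni K$ and one set $I'\ni K$. Extend $p$ by the bit $\lambda_{I'}(K)$ to get $\varphi(I')$, and by the opposite bit to get $\varphi(I)$. ∎

To keep the reduction deterministic we use an argument of Gabizon and Raz [16].

**Proposition 3.** *Let $U$ be a real $(q+d)\times q$ matrix of rank $q$ whose rows are indexed by distinct positive integers $\rho$. Append the columns $(z^{\rho c})_\rho$ for $c\in[d]$. The resulting determinant is a nonzero polynomial in $z$.*

*Proof.* Choose a basis $\xi_1,\dots,\xi_d$ of the left kernel of $U$ whose last nonzero positions satisfy $\rho_1<\dots<\rho_d$. By row operations, the determinant is a nonzero multiple of
$$\det\Big(\sum_\rho\xi_{l,\rho}\,z^{\rho c}\Big)_{l,c\in[d]}.$$
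Entry $(l,c)$ has degree $\rho_lc$. By the rearrangement inequality, the diagonal gives the only term of highest degree. ∎

The last property is due to Bonnice and Edelstein [22]. We include its short derivation from (F4).

**Proposition 4.** *Every finite $Y\subset\mathbb R^d$ contains an affinely independent set $I$ with $|I|\ge\frac12\operatorname{rank}Y$ and $Y\cap\operatorname{aff}I=I$.*

*Proof.* For rank $0$ or $1$, take $I=Y$. Otherwise take $Y'$ and $p$ from (F4), find $I'\subseteq Y'$ by induction, and put $I=I'\cup\{p\}$. Then $Y\cap\operatorname{aff}I\subseteq Y'\cup\{p\}$. Since $p\notin\operatorname{aff}Y'$, we have $\operatorname{aff}I\cap\operatorname{aff}Y'=\operatorname{aff}I'$, and the claim follows. ∎

## IV. Sampling Labelings

Section IV-A constructs the hard samples, and Section IV-B draws the consequences for sampling and counting. Sections IV-C and IV-D give the matching algorithms.

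### A. Hiding a shattered sample

Algorithm HS (for Hard Sample) turns each equation into $K$ short curves, which we call *strands*, and places the sample points on them. The switch $\kappa$ decides whether the strands are slightly bent, which puts the sample in general position, or straight, which we need for ReLU networks.

---

**Algorithm 1: HS**

**Input:** a 3-CNF formula, a width $k$, and $\kappa\in\{0,1\}$.
**Output:** a sample $X$.

1. Let $K$ be largest with $3t(K)2^K\le k$. Compute the system of Proposition 1, and put $d=h+K+D+1$.
2. Number the pairs $(e,i)\in[m]\times[K]$ as $\rho=1,\dots,M$, where $M=mK$. For $\rho=(e,i)$, let $\mathbf g_\rho\in\mathbb Z^{h+K}$ be $(1,e,\dots,e^{h-1})$ followed by the $i$th unit vector of $\mathbb R^K$.
3. With $\Delta$ as specified below, put $\varepsilon_1=2^{-4\Delta}$ and $\varepsilon_{j+1}=\varepsilon_j^{4\Delta}$ for $j=1,2,3$. Let $\theta_c=\varepsilon_2$ for $c\le h+K$, and $\theta_c=\varepsilon_4$ for $h+K<c\le d$.
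4. For $\rho=(e,i)$ and real $s\in[0,2^K]$, put $\tau=\tau_\rho(s)=\varepsilon_1^\rho+\kappa\varepsilon_3s$. Strand $\rho$ is the curve
$$\mathbf x_\rho(s)=(\mathbf g_\rho,\ \mathbf a_e,\ b_e+\varepsilon_3s)+(\theta_1\tau,\ \theta_2\tau^2,\ \dots,\ \theta_d\tau^d).$$
5. For each $\rho=(e,i)$ in turn, output $\mathbf x_\rho(s)$ for the integers $0\le s<2^K$ whose $i$th binary digit is $1$, in increasing order of $s$.

---

By (1) and the maximality of $K$, for all large $k$ we have
$$t2^K=\Theta(k),\qquad K=\Theta(\log k),\qquad h\le d\le2h,\qquad n=M2^{K-1}=\tfrac14thK2^K,\tag{3}$$
with absolute implied constants.

*a) Choice of scales:* Put $g_{\rho,c}=0$ for $c>h+K$. Consider any determinant of order at most $3h$ in which each entry is $1$, an entry of some $\mathbf a_e$, a coordinate of some $\mathbf x_\rho(s)$, or of the form $b_e+\varepsilon_3s$ or $g_{\rho,c}+\varepsilon_2\tau_\rho(s)^c$. Here $s\in[0,2^K]$ may vary with the row. Regard the determinant as a polynomial in $\varepsilon_1,\dots,\varepsilon_4$.

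We choose an integer $\Delta\ge M$ so that every such polynomial has degree at most $\Delta$ and coefficients of absolute sum at most $2^\Delta$. We also require $h2^K(2m)^h\le2^\Delta$. Each entry has polynomial degree and a coefficient sum of polynomial bit length. So $\Delta$ can be taken polynomial in $N$, and the sample has polynomial bit length.

If $Q$ is a nonzero integer polynomial in $\varepsilon_1,\dots,\varepsilon_j$ with these bounds, then at the chosen values
$$|Q|\ge\tfrac12\varepsilon_j^{\Delta}.\tag{4}$$
Indeed, distinct monomials become distinct powers of $\varepsilon_1$, since all exponents are less than $4\Delta$. The largest monomial present is at least $\varepsilon_j^\Delta$. The other terms add up to at most $2^\Delta\varepsilon_1\le\frac12$ times that monomial.

Also $2^K\varepsilon_3\le\varepsilon_1^{M+1}$. Hence the ranges of the functions $\tau_\rho$ are pairwise disjoint subsets of $(0,1)$.

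**Theorem 1.** *There are absolute constants $C$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. Take $\kappa=1$ for threshold networks and $\kappa=0$ for ReLU networks. Algorithm HS maps a formula with $N$ clauses, in polynomial time, to a sample $X$ with $N\le n=O(N\log^{c_0}N)$ such that:*

*(i) If $\kappa=1$, then $X$ is in general position.*

*(ii) If the formula is satisfiable, networks of width $k$ shatter $X$.*

*(iii) If it is unsatisfiable, then for every $k'\ge k$, every labeling of $X$ by a network of width $k'$ has at most $\dfrac{Cnk'}{k\log k}$ changes.*

*Proof of (i).* By (3), $n\ge d+1$. Take $d+1$ sample points and form the determinant with rows $(1,\mathbf x_\rho(s))$. It is an integer polynomial in $\varepsilon_1,\dots,\varepsilon_4$. Its coefficient of $\varepsilon_2^{h+K}\varepsilon_4^{D+1}$ is the Vandermonde determinant of the $d+1$ distinct polynomials $\varepsilon_1^\rho+\varepsilon_3s$. So it is a nonzero polynomial, and by (4) its value is nonzero.

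*Proof of (ii).* Fix the desired labeling. Identify an integer $0\le s<2^K$ with the set of positions of its nonzero binary digits. For each equation $e$, Proposition 2 gives a bijection
$$\varphi_e:\{0,\dots,2^K-1\}\to\{0,1\}^K$$
such that the desired label of every sample point $\mathbf x_{(e,i)}(s)$ is $\varphi_e(s)_i$.

Take one of the $t$ vectors $\mathbf y$ from Proposition 1(i) and a pattern $\pi\in\{0,1\}^K$. Since $\mathbf y$ satisfies at most $h$ equations, Lagrange interpolation gives a polynomial $P$ of degree less than $h$ with
$$P(e)=\varphi_e^{-1}(\pi)\quad\text{for every equation $e$ that $\mathbf y$ satisfies.}$$
The absolute sum of its coefficients, and its absolute values on $[m]$, are at most $h2^K(2m)^h\le2^\Delta$. Let $\mathbf p\in\mathbb R^h$ be its coefficient vector. Writing a point of $\mathbb R^d$ as $(\mathbf g',\mathbf g'',\mathbf a,b)\in\mathbb R^h\times\mathbb R^K\times\mathbb R^D\times\mathbb R$, define
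$$F_{\mathbf y,\pi}=\frac{b-\mathbf a^T\mathbf y}{\varepsilon_3}-\mathbf p^T\mathbf g'-\tfrac12(\mathbf 1-\pi)^T\mathbf g''.$$
At the sample point $\mathbf x_{(e,i)}(s)$, this linear function equals
$$\frac{b_e-\mathbf a_e^T\mathbf y}{\varepsilon_3}+s-P(e)-\frac{1-\pi_i}2\tag{5}$$
up to an error of at most $(2^\Delta+K)\varepsilon_2+(2D+1)\varepsilon_4/\varepsilon_3<\frac18$.

If $\mathbf y$ violates equation $e$, the numerator in (5) is a nonzero integer, so (5) exceeds $1$ in absolute value. If $\mathbf y$ satisfies $e$, then (5) is zero when $\varphi_e(s)=\pi$ and $\pi_i=1$, and is at least $\frac12$ in absolute value otherwise. Every equation is satisfied by one of the vectors $\mathbf y$. Therefore:

- a point with desired label $1$ has $|F_{\mathbf y,\pi}|<\frac18$ for some pair $(\mathbf y,\pi)$;
- a point with desired label $0$ has $|F_{\mathbf y,\pi}|>\frac38$ for all pairs.

For each pair, with $F=F_{\mathbf y,\pi}$, form the nonnegative function
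$$\sigma(F+\tfrac14)-\sigma(F-\tfrac14)\qquad\text{or}\qquad(4F+1)_+-2(4F)_++(4F-1)_+,\tag{6}$$
according to the activation. It vanishes when $|F|>\frac14$ and exceeds $\frac12$ when $|F|<\frac18$. Comparing the sum of these functions with $\frac12$ gives the desired labeling. We have used at most $3t2^K\le k$ hidden neurons.

*Proof of (iii).* We first claim that **every hyperplane meets at most $3h$ strands.**

Let $f(\mathbf x)=\mathbf w^T\mathbf x+w_0$ with $\mathbf w\ne0$. Let $\mathbf y$ be the block of $\mathbf w$ that multiplies $\mathbf a_e$, with $w_0$ added to each entry, and put $\omega_c=w_c\theta_c/\varepsilon_2$. The entries of $\mathbf a_e$ sum to $1$, so
$$f(\mathbf x_\rho(s))=\mathbf a_e^T\mathbf y+w_d(b_e+\varepsilon_3s)+\sum_{c=1}^d\omega_c\big(g_{\rho,c}+\varepsilon_2\tau_\rho(s)^c\big),\tag{7}$$
and $\omega\ne0$.

Suppose that $f(\mathbf x_\rho(s_\rho))=0$ for all $\rho$ in a set $\mathcal R$ of more than $3h$ strands. Let $A$ and $\mathbf b$ have one row, $\mathbf a_e^T$ and $b_e$ respectively, for each $(e,i)\in\mathcal R$. More than $h/K$ different indices $e$ occur. By Proposition 1(ii), $\mathbf b$ is therefore outside the column space of $A$.

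Let $U$ consist of a basis chosen from the columns of $A$, followed by $\mathbf b$. It has $q\le D+1\le h$ independent columns. Since $q+d\le3h$, we may keep $q+d$ rows on which $U$ still has rank $q$. On these rows, form a square matrix $Z$ by replacing $b_e$ with $b_e+\varepsilon_3s_\rho$ and appending the $d$ columns $g_{\rho,c}+\varepsilon_2\tau_\rho(s_\rho)^c$. By (7) its columns are dependent, so $\det Z=0$.

Now hold the numbers $s_\rho$ fixed and regard $\det Z$ as a polynomial in $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Setting $\varepsilon_3=0$ leaves an integer polynomial $Q(\varepsilon_1,\varepsilon_2)$. Its coefficient of $\varepsilon_2^d$ is the determinant of Proposition 3 with $z=\varepsilon_1$, so $Q\neq0$. By (4),
$$|\det Z|\ge\tfrac12\varepsilon_2^\Delta-2^\Delta\varepsilon_3>0.$$
This contradiction proves the claim.

Consider next a threshold neuron $\sigma(f)$ with $f$ nonconstant, and $\kappa=1$. We bound the number of its changes within strands. Parametrize each strand by $\tau$. By (7), the restriction of $f$ to a strand is an affine function of $\tau$ plus
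$$G(\tau)=\varepsilon_2\sum_{c=1}^d\omega_c\tau^c,$$
and $G$ is the same for all strands.

If $\deg G\le1$, the neuron changes at most once on each strand where $f$ has a zero, and never on the others. This gives at most $3h$ changes.

If $\deg G\ge2$, then by Rolle's theorem a strand with $z$ zeros of $f$ contains at least $z-2$ zeros of $G''$. The strands have disjoint ranges of $\tau$, so $f$ has at most $2\cdot3h+d\le8h$ zeros on all strands together. Each change requires a zero between two consecutive points, endpoints included, and a zero serves at most two such pairs. This gives at most $16h$ changes.

The output of a threshold network changes only where some hidden neuron does. There are fewer than $M$ steps from one strand to the next. So a threshold network of width $k'$ has at most $M+16hk'$ changes.

For a ReLU network and $\kappa=0$, the strands are straight. Along each strand, the argument of the output neuron is continuous and piecewise affine in $s$. By the claim, each hidden neuron contributes at most $3h$ breakpoints in total. There are thus at most $M+3hk'$ closed affine pieces, and the label changes at most once on each. Including the steps between strands gives at most $2M+3hk'$ changes.

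In both cases, (3) shows that the number of changes divided by $n$ is at most
$$2^{2-K}+\frac{64k'}{tK2^K}=O\Big(\frac{k'}{k\log k}\Big).\qquad∎$$

### B. Limits on sampling and counting

Put $\alpha=C/\log k$, and enlarge $k_0$ so that $\alpha\le\frac14$. Let $T_n$ be the set of vectors in $\{0,1\}^n$ with at most $\alpha n$ changes. Such a vector is determined by its first bit and the positions of its changes. So for $n\ge1/\alpha$,
$$|T_n|\le2\sum_{j\le\alpha n}\binom nj\le2^{O(n\log\log k/\log k)}.\tag{8}$$

**Theorem 2.** *Fix $k\ge k_0$ and a sampler for width $k$. Let $p(X)$ be the probability that it outputs a labeling outside $T_n$.*

*(i) If NP $\ne$ RP, then for every $c>0$ there are arbitrarily long samples in general position with $|S_X|=2^n$ and $p(X)<n^{-c}$.*

*(ii) Under rETH, the same holds with $p(X)<2^{-n/(\log n)^{c_0+1}}$.*

*On these samples some labeling has probability at most $2p(X)/|S_X|$. Taking $c=1$ in (i), the entropy of the output is at most $O(\log\log k/\log k)\cdot\log|S_X|$.*

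*Proof.* Given a formula, compute $X$ by Algorithm HS and run the sampler repeatedly. Accept if it ever returns a labeling outside $T_n$. By Theorem 1(iii), an unsatisfiable formula is never accepted. A satisfiable formula gives a shattered sample in general position.

Suppose all sufficiently long samples obtained from satisfiable formulas had $p(X)\ge n^{-c}$. Then $O(n^c)$ repetitions would put 3-SAT in RP. This proves (i).

For (ii), the same argument uses $O(2^{n/(\log n)^{c_0+1}})$ repetitions. This is $2^{o(N)}$, because $n=O(N\log^{c_0}N)$.

For large $n$, at least half of the $2^n$ labelings lie outside $T_n$, and they share probability $p(X)$. Finally, the entropy of the output is at most $1+\log(|T_n|+1)+np(X)$, so (8) gives the last assertion. ∎

This settles the Problem. On the samples used in the proof, $n=\Theta(W\log k)$, so the sampler of [1] gives every labeling probability $2^{-O(n)}$. It thus falls short of uniform by a factor of at most $2^{O(n)}$. By part (ii), under rETH no sampler improves that exponent by more than a polylogarithmic factor.

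**Corollary 1.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$ and for either activation, it is NP-hard*

*(i) to approximate $\log|S_X|$ within a factor $c\log k/\log\log k$;*

*(ii) to approximate $\mathrm{VC}_X$ within a factor $c\log k$;*

*(iii) to approximate $\mathrm{Rad}_X$ within a factor $c\sqrt{\log k}$;*

*(iv) to distinguish samples shattered at width $k$ from samples not shattered at width $\lfloor ck\log k\rfloor$.*

*For threshold networks these statements hold for samples in general position.*

*Proof.* For a satisfiable formula the three quantities are $n$, $n$ and $1$. For an unsatisfiable one, $S_X\subseteq T_n$, and (8) gives (i). A shattered subset can be labeled alternately, so $\mathrm{VC}_X\le\alpha n+1$. This gives (ii), and (F3) then gives (iii). For (iv), the alternating labeling of $X$ has $n-1$ changes, and Theorem 1(iii) applies. ∎

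**Remark 1.** For threshold networks, the proof of Theorem 1(iii) used only that the output is a function of the first hidden layer. Theorem 1(ii) survives the addition of layers, since they can pass one bit along. So Theorems 1 and 2 hold for fully connected threshold networks of any depth whose first hidden layer has width $k\ge k_0$.

### C. A sampler with optimal entropy

Baum's slab construction [5] already meets the entropy bound of Theorem 2.

---

**Algorithm 2: Slabs**

**Input:** a sample $X$ in general position and a width $k$.
**Output:** a network of width at most $k$ and its labeling.

1. Put $u=\min(d\lfloor k/2\rfloor,\lfloor n/2\rfloor)$. Choose a uniformly random set of $u$ sample points.
2. Split it into at most $\lfloor k/2\rfloor$ groups of at most $d$ points.
3. For each group, find an affine $F$ that vanishes on the group and has $|F|\ge1$ at all other sample points.
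4. Output the network that compares the sum of the threshold functions (6) with $\frac12$.

---

**Theorem 3.** *Let $k\ge4$ and $n\ge2$. Algorithm Slabs runs in time polynomial in $k$ and the size of $X$. Its output is uniform on $\binom nu$ members of $S_X$, and*
$$\log\binom nu\le\log|S_X|\le O\Big(\frac{\log k}{\log\log k}\Big)\log\binom nu.$$

*Proof.* For Step 3, let $F_0,\dots,F_q$, with $q\le d$, be a basis of the affine functions vanishing on the group. By general position, they do not all vanish at any other sample point. Hence for some $j\in[nd+1]$, the function $\sum_lj^lF_l$ is nonzero at all other sample points, and we rescale it. The network labels exactly the chosen $u$ points with $1$. This proves everything except the last inequality.

If $u=\lfloor n/2\rfloor$, then $\log\binom nu\ge u\ge n/3$, and we are done. Otherwise $u=d\lfloor k/2\rfloor$, so $u\le W\le12u$. Put $z=n/u\ge2$. Then $\log\binom nu\ge u\log z$, while (F3) and $|S_X|\le2^n$ give
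$$\log|S_X|\le u\cdot\min\{z,\ 12\log(ez(k+1))\}.$$
Use the first term when $z\le\log k$ and the second when $z>\log k$. In each case the ratio to $u\log z$ is $O(\log k/\log\log k)$. ∎

Thus, in general position and unless NP = RP, the best entropy fraction that a sampler can guarantee is $\Theta(\log\log k/\log k)$. Likewise, the best approximation ratio for $\log|S_X|$ is $\Theta(\log k/\log\log k)$, and it is attained by an estimate that depends only on $n$, $d$ and $k$.

### D. Capacity on arbitrary samples

Without general position, the estimate must depend on the data. For example, on a line a network of width $k$ shatters only $O(k)$ points, however large $d$ is. The matroid quantity $R_k(X)$ of (F5) accounts for all such degeneracies. The lower bound below extends Baum's theorem, up to a constant factor, to every sample.

**Theorem 4.** *For every sample $X$, every $k\ge6$ and either activation,*
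$$\tfrac1{25}R_k(X)\le\mathrm{VC}_X\le O(\log k)\,R_k(X).$$
*In particular, $\mathrm{VC}_X$ can be approximated within a factor $O(\log k)$ in deterministic polynomial time.*

*Proof.* For the upper bound, let $Y$ attain the minimum in (F5). If $Y$ is nonempty, a network restricted to $\operatorname{aff}Y$ has $O(k\operatorname{rank}Y)$ weights. By (F3), a shattered set has $O(k\operatorname{rank}Y\log k)$ points in $Y$. It has at most $|X\setminus Y|$ points elsewhere.

For the lower bound, put $\ell=\lfloor k/6\rfloor$ and $X_1=X$. For $j=1,\dots,\ell$, take $I_j\subseteq X_j$ from Proposition 4 and put $X_{j+1}=X_j\setminus I_j$. We claim that $I=\bigcup_jI_j$ is shattered.

Every $J\subseteq I_j$ satisfies $X_j\cap\operatorname{aff}J=J$. So some affine function vanishes on $J$ and nowhere else on $X_j$. Scale it so that its nonzero values on $X$ have absolute value at least $1$, and apply (6). With at most three hidden neurons, we get a function $B_{j,J}:X\to\{0,1\}$ whose restriction to $X_j$ is the indicator of $J$.

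Given a labeling of $I$, let $J_j$ be the set of points of $I_j$ with label $1$, and consider
$$\sum_{j=1}^{\ell}2^{-j}\big(B_{j,J_j}-B_{j,I_j\setminus J_j}\big).$$
At a point of $I_j$, the terms before the $j$th vanish. The $j$th term is $2^{-j}$ if the label is $1$ and $-2^{-j}$ otherwise. The later terms total less than $2^{-j}$ in absolute value. So the sum has the right sign on $I$, and it uses at most $6\ell\le k$ hidden neurons.

Finally, let $Y=X\setminus I$. Each $X_j$ contains $Y$, so $|I|\ge\frac\ell2\operatorname{rank}Y$. Since $\ell\ge k/12$,
$$R_k(X)\le|I|+k\operatorname{rank}Y\le25|I|.\qquad∎$$

By Corollary 1(ii), the factor $O(\log k)$ is optimal for both activations unless P = NP.

**Remark 2.** Two cases are not covered here. The constant $k_0$ is large, so our hardness results say nothing about widths $2\le k<k_0$. Also, the entropy guarantee of Theorem 3 assumes general position, and we have not extended it to degenerate samples.
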